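# Preference Transfer Without Taking Back a Click

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preference transfer, a user clicks $K$ distinct items on a new service so that their empirical distribution is close to her history on an old one. The known guarantees fix $K$ in advance. We ask whether one click order can be nearly optimal wherever the user stops. For every integral probability metric with a totally bounded test class, we show that the best competitive ratio lies between $\tau$ and $4\tau^2$, where $\tau$ measures how much $f\mapsto\max(f,0)$ can increase the norm of a test function. This gives a sharp dimension threshold for the maximum mean discrepancy (MMD) with a continuous, strictly positive definite kernel on $[0,1]^d$. Some kernel allows vanishing regret only when $d=1$, some kernel allows a finite ratio when $d=2$, and no kernel allows a finite ratio when $d\ge3$. For the Wasserstein distance and $d\ge2$, one order has regret $O(K^{-1/d})$ at every $K$, which is optimal.

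## 1 Introduction

A user who joins a recommender service can give it a useful history by rating well-chosen items. Sato [1] formalized this as choosing $K$ distinct items whose empirical distribution is close to the user's history elsewhere. The resulting algorithm, Pretender, exceeds the best possible distance by $O(K^{-1/2})$ for MMD and by $O(K^{-1/(d+2)})$ for the Wasserstein distance.

However, users seldom know how many clicks they will make. Sato observes that the optimum is not monotone in $K$ and suggests solving the problem separately for each budget [1, Section 4.2]. These solutions need not contain one another. A user who rates fifty items today and fifty more tomorrow may therefore have to retract ratings.

In this paper, we ask: **is there one click order whose every prefix is nearly as good as the best selection of that size?**

A small example shows the difficulty. Take the Gaussian kernel, a small $h>0$, and the source $\frac34\delta_0+\frac14\delta_{2h}$. Let the catalogue have $(3n,3n,n)$ items at $(0,h,2h)$. With $4n$ clicks, the selection $(3n,0,n)$ is exact. With $6n$ clicks, $(3n,3n,0)$ has the correct mean and error $O(h^2)$. The only extension of the exact selection is $(3n,2n,n)$, whose error is of order $h$ however large $n$ is.

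Our contributions are the following.

- We characterize the metrics that admit a competitive click order. They are those whose test functions are stable under the ReLU map $f\mapsto f^+$ (Theorem 3.1).
- We show that no continuous, strictly positive definite kernel admits such an order in dimension three or more, and that this threshold is exact (Theorem 3.7).
- We determine the optimal regret of a click order for the Wasserstein distance. It is smaller than the bound in [1] for a single budget (Theorem 3.8).
- We construct a metric that has both a finite ratio and the $n^{-1/2}$ sampling rate that motivates MMD (Proposition 4.1).

## 2 Problem Setting

Let $X$ be a compact metric space with at least two points. Measures are finitely supported unless stated otherwise, and we identify them with their mass functions. We write $\langle e,f\rangle=\sum_x e(x)f(x)$ and $f^\pm=\max(\pm f,0)$. The mass of a nonnegative measure $u$ is $|u|$.

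A class $\mathcal F=-\mathcal F\subset C(X)$ defines an integral probability metric (IPM) through
$$\|e\|=\sup_{f\in\mathcal F}\langle e,f\rangle\qquad\text{for $e$ of total mass zero.}$$

**Assumption 2.1.** For every $\delta>0$, the class $\mathcal F$ has a finite $\delta$-cover in the supremum norm. Moreover, $\|e\|>0$ whenever $e\ne0$.

We assume this throughout. It holds for the 1-Wasserstein distance, with the 1-Lipschitz functions that vanish at a base point. It also holds for MMD with a continuous, strictly positive definite kernel.

> **Problem (Anytime Preference Transfer).**
> **Input:** An empirical source measure $\mu$ and a catalogue of candidates with features $x_1,\dots,x_m\in X$.
> **Output:** An ordering of the candidates such that, for every $K$, the first $K$ of them approximate $\mu$ well.

Different candidates may have equal features. As in the analysis of [1], a label is part of the feature vector. We return to labels in Section 4.2.

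Let $\kappa=\sum_j\delta_{x_j}$, and let $z_K$ be the counting measure of the first $K$ candidates in the order. Define
$$\mathrm{err}_K=\Big\|\frac{z_K}K-\mu\Big\|,\qquad \mathrm{OPT}_K=\min_{S\subset[m],\,|S|=K}\Big\|\frac1K\sum_{j\in S}\delta_{x_j}-\mu\Big\|.$$
The *regret* is $\mathrm{err}_K-\mathrm{OPT}_K$.

**Definition 2.2.** A ratio $r\ge1$ is *achievable* if there is a sequence $\varepsilon_K\to0$, independent of the instance, such that every instance has an order with
$$\mathrm{err}_K\le r\cdot\mathrm{OPT}_K+\varepsilon_K\qquad(1\le K\le m).$$
The *price of irreversibility* $\rho\in[1,\infty]$ is the infimum of the achievable ratios. We say that *regret vanishes* if $r=1$ is achievable.

If a fresh selection were allowed for each $K$, the method of [1] would achieve $r=1$. If an item could be clicked repeatedly, sampling from the best mixture of candidates would do so too. A price above one therefore comes from the two restrictions together: clicks can be neither undone nor repeated.

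## 3 The Price of Irreversibility

### 3.1 Formulating the Price Through Test Functions

For $f:X\to\mathbb R$, let $\|f\|_*=\sup_{\|e\|\le1}\langle e,f\rangle\in[0,\infty]$. Adding a constant does not change this seminorm, and $\|e\|=\sup_{\|f\|_*\le1}\langle e,f\rangle$. Define the *ReLU constant*
$$\tau=\sup\{\|f^+\|_*:\|f\|_*\le1\}.$$
We have $\tau\ge1$, since a bounded function can be shifted to be nonnegative.

**Theorem 3.1.** *Under Assumption 2.1, $\tau\le\rho\le4\tau^2$. In particular, $\rho$ is finite if and only if $\tau$ is finite.*

Section 3.2 proves the upper bound, and Section 3.3 proves the lower bound.

### 3.2 Optimization

We use the continuous relaxation of [1], scaled by $K$:
$$U_K=\{u:0\le u\le\kappa,\ |u|=K\},\qquad \ell_K=\min_{u\in U_K}\|K\mu-u\|\le K\cdot\mathrm{OPT}_K.$$
A *chain* is a sequence $u_0\le u_1\le\dots\le u_m$ with $u_K\in U_K$. We first construct a good chain and then round it to an order.

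**Lemma 3.2 (Extension).** *Suppose $\tau<\infty$. For $0\le s<t\le m$ and $u\in U_s$, there is $u'\in U_t$ with $u'\ge u$ and*
$$\|t\mu-u'\|\le\tau\big(\ell_t+\|s\mu-u\|\big).$$

*Proof.* The set $W=\{u'\in U_t:u'\ge u\}$ is nonempty, compact and convex. By the minimax theorem,
$$\min_{u'\in W}\|t\mu-u'\|=\sup_{\|f\|_*\le1}\ \min_{u'\in W}\langle t\mu-u',f\rangle.$$
Fix $f$. Starting from $u$, fill the unused capacity in decreasing order of $f$ until the mass is $t$, and call the result $u'$. Subtract from $f$ its value at the last point filled. Then $u'=\kappa$ on $\{f>0\}$ and $u'=u$ on $\{f<0\}$.

Let $v\in U_t$ attain $\ell_t$. Since $v\le\kappa$ and $s\mu\le t\mu$,
$$\begin{aligned}
\langle t\mu-u',f\rangle&=\langle t\mu-\kappa,f^+\rangle+\langle u-t\mu,f^-\rangle\\
&\le\langle t\mu-v,f^+\rangle+\langle u-s\mu,f^-\rangle\\
&\le\tau\ell_t+\tau\|s\mu-u\|.\qquad\blacksquare
\end{aligned}$$

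Applying the lemma at every budget would compound the factor $\tau$. We avoid this with the doubling method of incremental approximation [3].

**Proposition 3.3.** *If $\tau<\infty$, there is a chain with $\|K\mu-u_K\|\le4\tau^2\ell_K$ for all $K$.*

*Proof.* If $s<t$ and $v\in U_t$, then $(s/t)v\in U_s$. Hence $\ell_K$ is nondecreasing. As long as $\ell_K=0$, take $u_K=K\mu$.

Put $\Lambda=2\tau$. Group the remaining budgets by the integer $i$ with $\Lambda^{i-1}<\ell_K\le\Lambda^i$. The nonempty groups are consecutive intervals, and we process them in increasing order.

When we reach the group $\{s+1,\dots,t\}$ with index $i$, we maintain that $\|s\mu-u_s\|\le\Lambda^i$. Lemma 3.2 gives $u_t\ge u_s$ with
$$\|t\mu-u_t\|\le2\tau\Lambda^i=\Lambda^{i+1},$$
which preserves the invariant. Define $u_K$ for $s<K<t$ by linear interpolation. By convexity, every budget in the group satisfies $\|K\mu-u_K\|\le\Lambda^{i+1}\le\Lambda^2\ell_K$. $\blacksquare$

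To round a chain, give candidate $j$ an independent random time $T_j$ with
$$\Pr[T_j\le K]=u_K(x_j)/\kappa(x_j).$$
Click the candidates in order of their times, breaking ties arbitrarily. This couples the Bernoulli rounding of [1] across all budgets.

**Lemma 3.4 (Rounding).** *There is a sequence $\varepsilon_K\to0$, depending only on $\mathcal F$, with the following property. For every chain, with probability at least $1/2$, we have $\|z_K-u_K\|\le K\varepsilon_K$ for all $K$.*

*Proof sketch.* The set $\{j:T_j\le K\}$ is a prefix whose length is close to $K$. We apply Bernstein's inequality on a finite cover of $\mathcal F$. The details are in Appendix A.

Proposition 3.3 and Lemma 3.4 give $\rho\le4\tau^2$.

### 3.3 Lower Bound

Two budgets suffice for the lower bound, even if fractional clicks are allowed.

**Proposition 3.5.** *Let $1\le r<\tau$. There are a source $\mu$, a catalogue $\kappa_1$, integers $0<a<b$ and a constant $c>0$ with the following property. For every $n\ge1$, take the catalogue $n\kappa_1$. Then any $u\in U_{na}$ and $u'\in U_{nb}$ with $u\le u'$ satisfy*
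$$\Big\|\frac u{na}-\mu\Big\|\ge r\,\mathrm{OPT}_{na}+c\qquad\text{or}\qquad\Big\|\frac{u'}{nb}-\mu\Big\|\ge r\,\mathrm{OPT}_{nb}+c.$$

*Proof.* Choose $f$ with $\|f\|_*\le1$, and a zero-mass measure $e$ on a finite set $V$, such that $\langle e,f^+\rangle>r\|e\|$. After a rational approximation and a large rescaling, $e$ is integer-valued and
$$\gamma:=\langle e,f^+\rangle-r\|e\|-\sum_{x\in V}f^-(x)>0.$$
Put $M=\max_x|e(x)|$, and define on $V$
$$\nu=1+e^+\mathbf 1[f>0],\qquad \mu=\frac\nu{|\nu|},\qquad \kappa_1=M\nu+(\nu-e)^+.$$
Take $a=M|\nu|$ and $b=(M+1)|\nu|$.

Both $nM\nu$ and $n((M+1)\nu-e)$ are integer measures between $0$ and $n\kappa_1$. Therefore
$$\mathrm{OPT}_{na}=0,\qquad \mathrm{OPT}_{nb}\le\|e\|/b.$$

On $V\cap\{f>0\}$ we have $b\mu-\kappa_1=e$, and on $V\cap\{f<0\}$ we have $b\mu=a\mu+1$. Since $u\le u'\le n\kappa_1$,
$$\begin{aligned}
\|nb\mu-u'\|&\ge\langle nb\mu-u',f\rangle\\
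&\ge\langle nb\mu-n\kappa_1,f^+\rangle-\langle nb\mu-u,f^-\rangle\\
&=n(r\|e\|+\gamma)-\langle na\mu-u,f^-\rangle.
\end{aligned}$$
The zero-mass measures on $V$ form a finite-dimensional normed space. Hence $\langle na\mu-u,f^-\rangle\le C\|na\mu-u\|$ for some $C$ independent of $n$ and $u$. Dividing by $nb$ gives
$$\Big\|\frac{u'}{nb}-\mu\Big\|+C\Big\|\frac u{na}-\mu\Big\|\ge r\,\mathrm{OPT}_{nb}+\frac\gamma b.\tag{1}$$
Take $c=\gamma/(b(1+C))$. $\blacksquare$

Letting $n\to\infty$ shows that $r$ is not achievable, which completes Theorem 3.1. Inequality (1) is linear in the two errors, so the bound also applies to the expected errors of a random order.

### 3.4 Click Orders for MMD

In this section, every kernel $k$ is continuous and strictly positive definite. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), let $\phi(x)=k(x,\cdot)$, and let $B=\max_xk(x,x)$. Then $\|e\|=\|\sum_xe(x)\phi(x)\|_{\mathcal H}$.

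By the Riesz representation theorem, $\|f\|_*$ is finite exactly on $\mathcal H+\mathbb R$, where
$$\|f\|_*=\min\{\|h\|_{\mathcal H}:h\in\mathcal H,\ f-h\text{ is constant}\}.\tag{2}$$
This seminorm satisfies the parallelogram law. For MMD, the factor four in Theorem 3.1 disappears when $\tau=1$.

**Proposition 3.6.** *For MMD, regret vanishes if and only if $\tau=1$. In that case, a random order has expected regret at most $2\sqrt{B/K}$ at every $K$. Moreover, $\|\psi\circ f\|_*\le\|f\|_*$ then holds for every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$.*

*Proof sketch.* If $\tau=1$, the dual quadratic form on any finite set is a graph Laplacian. A comparison principle shows that the exact minimizers of the relaxation form a chain. The details are in Appendix B.

We can now settle the question for MMD in every dimension.

**Theorem 3.7.** *Consider MMD on $[0,1]^d$.*

1. *If $d=1$, regret vanishes for the Laplacian kernel $e^{-|x-y|/\sigma}$.*
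2. *If $d=2$, every kernel has $\rho>1$. A Matérn kernel with RKHS $H^s$, where $1<s<3/2$, has $\rho<\infty$.*
3. *If $d\ge3$, every kernel has $\rho=\infty$.*

*The Gaussian kernel has $\rho=\infty$ for every $d\ge1$.*

*Proof sketch.* If $\tau<\infty$, we can build a wave $g_\xi$ of each integer frequency $\xi$ with $\|g_\xi\|_*=O(|\xi|^{3/2})$. If $\tau=1$, the bound improves to $O(|\xi|)$. Bessel's inequality forces $\sum_\xi\|g_\xi\|_*^{-2}<\infty$. This fails for $d\ge3$ in the first case and for $d\ge2$ in the second. The details, including the positive examples, are in Appendix C.

The negative statements need no translation invariance or differentiability, and they do not depend on any limit on computation.

### 3.5 Click Orders for the Wasserstein Distance

Here $\|f\|_*$ is the Lipschitz constant of $f$. Thus $\tau=1$, and Theorem 3.1 gives $\rho\le4$. A direct argument does better.

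**Theorem 3.8.** *For the 1-Wasserstein distance on $[0,1]^d$, regret vanishes. If $d\ge2$, every instance has an order with*
$$\mathrm{err}_K\le\mathrm{OPT}_K+14\sqrt{d+3}\,K^{-1/d}\qquad(1\le K\le m).$$
*Conversely, let $d\ge2$ and $n=q^d$ for a positive integer $q$. There is an instance on which every order has regret at least $K^{-1/d}/40$ at $K=n$ or at $K=3n$.*

*Proof sketch.* The upper bound combines two known tools. We generate a sequence of ideal points along a space-filling curve [7], and match its prefixes to nested sets of candidates [5, 6]. The lower bound uses many small triangles. The best single click for a triangle is its center, whereas the best three are its vertices. The details are in Appendix D.

## 4 Discussions

### 4.1 Choosing a Metric

The main argument for MMD in [1, Section 4.1] is its dimension-free sampling rate. Theorems 3.7 and 3.8 might suggest that a competitive order must come with the curse of dimensionality. This is not so.

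**Proposition 4.1.** *For every $d$, there is an IPM on $[0,1]^d$ that satisfies Assumption 2.1 and has $\rho\le256$. In this IPM, the expected distance between any Borel probability measure and its empirical measure on $n$ independent samples is at most $4\sqrt{2\ln(2d+2)/n}$.*

*Proof sketch.* We use ReLU networks of arbitrary depth, discounting each layer by $1/4$. The details are in Appendix E.

### 4.2 Catalogues That Offer Both Labels

In [1], each item $x$ supplies the two candidates $(x,0)$ and $(x,1)$. Our upper bounds cover such catalogues as a special case. The impossibility result also survives.

Let $k$ be a kernel on $[0,1]^d\times\{0,1\}$ that is invariant under exchanging the labels. Define
$$k_0(x,x')=\tfrac14\sum_{y,y'}k\big((x,y),(x',y')\big).$$
This kernel is continuous and strictly positive definite. Take an instance of Proposition 3.5 for $k_0$. Give every source point and every candidate both labels, and double the budgets.

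Doubling a selection preserves its error, so the optima do not increase. A prefix $z$ gives a fractional selection $\bar z(x)=\frac12(z(x,0)+z(x,1))$. By symmetry and convexity, the error of $z$ is at least the $k_0$-error of $\bar z$. Proposition 3.5 applies to the nested fractional selections, so the price is still infinite for $d\ge3$.

For the Gaussian kernel used in the experiments of [1], the source may even consist only of thumbs-up ratings. That kernel is a product over features and labels. Its RKHS therefore contains $y\,f(x)$, where $f$ is the function at the end of Appendix C. Run the proof of Proposition 3.5 with this function, normalized, and with $e$ supported on $y=1$. Adding the candidates with $y=0$, where the function vanishes, changes only the constant $C$.

### 4.3 Limitations

The lower bounds are asymptotic, and the constant $c$ in Proposition 3.5 can be small. The obstruction appears only after the catalogue has run out of some of the items the source calls for. We do not know whether the square in Theorem 3.1 is necessary. Proposition 4.1 does not provide an efficient way to evaluate its metric. Finally, like [1], we do not forbid selecting both labels of one item.

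## 5 Related Work

### 5.1 Preference Transfer and Quadrature

The closest work is [1], from which we take the problem, the relaxation and the Bernoulli rounding. Kernel herding [10] produces a sequence, but it may repeat points. Kernel thinning [11] compresses a given sample to a prescribed size. Sequences that attain the optimal worst-case rate for the uniform measure at every length appear in [7, 8, 9]. These works do not compare each prefix with the best subset of an arbitrary finite catalogue. To our knowledge, that comparison has not been studied.

### 5.2 Nested Solutions

Mettu and Plaxton [2] introduced nested approximations for $k$-median. Lin et al. [3] showed that an augmentation property yields such approximations by doubling. Proposition 3.3 follows their scheme. Our contribution there is Lemma 3.2 and its converse, which identify when augmentation is possible.

The nestedness of minimum-cost matchings underlies the online algorithms of [5, 6]. The failure of optimal allocations to be nested is familiar in apportionment as the Alabama paradox [4]. That paradox comes from rounding, whereas Proposition 3.5 holds for fractional selections.

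### 5.3 Truncation in Function Spaces

Quadratic forms that contract under truncation are classical objects, and on finite sets they are graph Laplacians [16]. The comparison argument in Appendix B is of the kind used for the divisible sandpile [17]. Boundedness of truncation on $H^s$ for $s<3/2$ is due to Bourdaud and Meyer [12]; see also Oswald [13].

Schölpple and Steinwart [14] proved that for $d\ge3$ no RKHS with a bounded kernel contains all Lipschitz functions. This does not give Theorem 3.7, because stability under truncation need not imply that inclusion, as the planar Matérn spaces show. Our use of orthogonal waves resembles Barron's lower bound for linear approximation [15]. The metric of Proposition 4.1 is a neural network distance [19], and we analyze it by the standard layerwise argument [20].

## 6 Conclusion

We determined when preferences can be transferred without fixing the number of clicks in advance.

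- A competitive order exists exactly when the ReLU constant is finite (Theorem 3.1).
- For MMD, vanishing regret is possible only in dimension one, and a finite ratio only in dimensions one and two (Theorem 3.7).
- For the Wasserstein distance with $d\ge2$, the optimal regret is $\Theta(K^{-1/d})$ (Theorem 3.8).
- A finite ratio is compatible with the $n^{-1/2}$ sampling rate in every dimension (Proposition 4.1).

## References

[1] R. Sato. Solving the cold start problem on one's own as an end user via preference transfer. *TMLR*, 2025. arXiv:2502.12398.

[2] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32, 2003.

[3] G. Lin, C. Nagarajan, R. Rajaraman, and D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39, 2010.

[4] M. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

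[5] S. Khuller, S. Mitchell, and V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. *Theor. Comput. Sci.*, 127, 1994.

[6] B. Kalyanasundaram and K. Pruhs. Online weighted matching. *J. Algorithms*, 14, 1993.

[7] Z. He and A. Owen. Extensible grids: uniform sampling on a space-filling curve. *J. R. Stat. Soc. B*, 78, 2016. arXiv:1406.4549.

[8] L. Brown and S. Steinerberger. On the Wasserstein distance between classical sequences and the Lebesgue measure. *Trans. Amer. Math. Soc.*, 373, 2020.

[9] M. Gwozdz. Uniform optimal-order Wasserstein quantisation. arXiv:2603.29600, 2026.

[10] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[11] R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 25, 2024.

[12] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97, 1991.

[13] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.*, 33, 1992.

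[14] M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.

[15] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.

[16] J. Kigami. *Analysis on Fractals*. Cambridge University Press, 2001.

[17] L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.*, 30, 2009.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

[20] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

## A Proof of Lemma 3.4

Let $\tilde z_K=\sum_j\mathbf 1[T_j\le K]\delta_{x_j}$ and $N_K=|\tilde z_K|$. Then $\mathbb E\tilde z_K=u_K$, and the variances of the indicators sum to at most $K$. Both $z_K$ and $\tilde z_K$ are prefixes, so they differ in exactly $|N_K-K|$ candidates.

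Let $\beta=\sup_{f\in\mathcal F}\|f\|_\infty$, and let $\mathcal F_\delta\subset\mathcal F$ be a finite $\delta$-cover. Then
$$\|z_K-u_K\|\le2\delta K+\max_{f\in\mathcal F_\delta}\langle\tilde z_K-u_K,f\rangle+\beta|N_K-K|.$$
Each of $\langle\tilde z_K-u_K,f\rangle$ and $\pm\beta(N_K-K)$ is a sum of independent centered variables bounded by $\beta$, with total variance at most $\beta^2K$. Bernstein's inequality gives
$$\Pr\big[\|z_K-u_K\|>4\delta K\big]\le(|\mathcal F_\delta|+2)\exp\Big(-\frac{\delta^2K}{2\beta^2+2\beta\delta/3}\Big).$$

Choose $K_1<K_2<\cdots$ so that, for $\delta=1/i$, the right side summed over $K\ge K_i$ is at most $2^{-i-1}$. Set $\varepsilon_K=4/i$ for $K_i\le K<K_{i+1}$, and $\varepsilon_K=2\beta$ for $K<K_1$. A union bound finishes the proof. $\blacksquare$

For MMD, independence gives $\mathbb E\|\sum_x(\tilde z_K-u_K)(x)\phi(x)\|_{\mathcal H}^2\le BK$. Since also $\mathbb E|N_K-K|\le\sqrt K$, we obtain
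$$\mathbb E\|z_K-u_K\|\le2\sqrt{BK}.\tag{3}$$

## B Proof of Proposition 3.6

If regret vanishes, then $\tau=1$ by Theorem 3.1. Conversely, suppose $\tau=1$.

**The dual form is a Laplacian.** For finite $V\subset X$, let $\|f\|_V$ be the supremum of $\langle e,f\rangle$ over zero-mass $e$ on $V$ with $\|e\|\le1$. Then $\|f\|_V^2=f^\top Lf$, where $L$ is positive semidefinite and its null space consists of the constants. Dually, $\|e\|^2=e^\top L^\dagger e$.

By the Riesz theorem, every $f$ on $V$ has an extension $\tilde f$ to $X$ with $\|\tilde f\|_*=\|f\|_V$. Hence $\|f^+\|_V\le\|f\|_V$. Taking $f=\mathbf 1_x-\eta\mathbf 1_y$ with $x\ne y$ and $\eta>0$ gives
$$L_{xx}\le L_{xx}-2\eta L_{xy}+\eta^2L_{yy}.$$
Letting $\eta\to0$, we get $c_{xy}:=-L_{xy}\ge0$. Thus $L$ is the Laplacian of a connected weighted graph, and
$$\|f\|_V^2=\tfrac12\sum_{x\ne y}c_{xy}(f(x)-f(y))^2.$$
Since $\|f\|_*=\sup_V\|f\|_V$, the claim about $\psi\circ f$ follows.

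Connectivity also gives the following. If $A=\{g>0\}$ is neither empty nor $V$, then
$$\sum_{x\in A}(Lg)(x)=\sum_{x\in A,\,y\notin A}c_{xy}(g(x)-g(y))>0.\tag{4}$$

**The minimizers form a chain.** Let $V$ be the union of the supports of $\mu$ and $\kappa$. For $1\le t\le m$, let $u_t\in U_t$ attain $\ell_t$. The Karush–Kuhn–Tucker conditions provide a function $\varphi_t$ on $V$ such that
$$L\varphi_t=t\mu-u_t,\qquad u_t=\kappa\ \text{ on }\{\varphi_t>0\},\qquad u_t=0\ \text{ on }\{\varphi_t<0\}.$$

On $\{\varphi_t<0\}$ we have $L(-\varphi_t)=-t\mu\le0$. This set is not $V$, because $u_t\ne0$. By (4) it is empty, so $\varphi_t\ge0$.

Now let $1\le s<t\le m$. On $\{\varphi_s>\varphi_t\}$ we have $u_s=\kappa$, and therefore
$$L(\varphi_s-\varphi_t)=(s-t)\mu-(\kappa-u_t)\le0.$$
This set is not $V$, because $s<m$. By (4), $\varphi_s\le\varphi_t$.

If $\varphi_t(x)>0$, then $u_t(x)=\kappa(x)\ge u_s(x)$. Otherwise the nonnegative function $\varphi_t-\varphi_s$ vanishes at $x$, so $L(\varphi_t-\varphi_s)(x)\le0$. In that case
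$$u_t(x)-u_s(x)=(t-s)\mu(x)-L(\varphi_t-\varphi_s)(x)\ge0.$$
Thus the minimizers form a chain. Lemma 3.4 shows that regret vanishes, and (3) gives the bound in expectation. $\blacksquare$

## C Proof of Theorem 3.7

We begin with the negative statements in parts 2 and 3. Suppose $\tau<\infty$.

**Step 1: coordinates of finite norm.** The space $\mathcal H+\mathbb R\subset C([0,1]^d)$ contains the constants, separates points, and is closed under $f\mapsto f^+$. By the lattice form of the Stone–Weierstrass theorem, it is dense. Choose $F_1,\dots,F_d$ in this space with
$$|F_i(x)-(3x_i-1)|\le1\quad\text{for all }x.$$
Write $F=(F_1,\dots,F_d)$ and $A=\max_i\|F_i\|_*$.

For $p\in[0,1]^d$, the continuous map $x\mapsto x+(p-F(x))/3$ sends the cube into itself. By Brouwer's theorem, there is a point $x_p$ with $F(x_p)=p$.

**Step 2: waves of small norm.** Define
$$T(s)=(\tfrac14-|s|)^+=(s+\tfrac14)^+-2s^++(s-\tfrac14)^+,\qquad \psi(s)=\sum_{j\in\mathbb Z}T(s-j).$$
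For $\xi\in\{1,2,\dots\}^d$, write $|\xi|=\sum_i\xi_i$, $h=\xi\cdot F$, and $g_\xi=\psi\circ h$. We have $\|h\|_*\le A|\xi|$ and $\|h\|_\infty\le3|\xi|$.

At most $7|\xi|$ of the functions $T(h-j)$ are nonzero, and each has seminorm at most $4\tau A|\xi|$. By the parallelogram law, there are signs for which $S=\sum_j\pm T(h-j)$ satisfies
$$\|S\|_*^2\le7|\xi|\,(4\tau A|\xi|)^2.$$
The functions $T(h-j)$ are nonnegative and have disjoint supports. Hence $g_\xi=|S|=S^++(-S)^+$, and
$$\|g_\xi\|_*\le8\sqrt7\,\tau^2A\,|\xi|^{3/2}.\tag{5}$$
If $\tau=1$, then Proposition 3.6 applied to the 1-Lipschitz function $\psi$ gives
$$\|g_\xi\|_*\le A|\xi|.\tag{6}$$

**Step 3: Bessel's inequality.** Fix positive integers $R$ and $N>2R$, and let $G=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. For $\xi\in\{1,\dots,R\}^d$, the functions $\sqrt2\cos(2\pi\xi\cdot p)$ have mean zero and are orthonormal for the uniform measure on $G$. Thus
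$$e_\xi=N^{-d}\sum_{p\in G}\cos(2\pi\xi\cdot p)\,\delta_{x_p}$$
has total mass zero. Bessel's inequality for the $\mathcal H$-valued function $p\mapsto\phi(x_p)$ gives
$$2\sum_{\xi\in\{1,\dots,R\}^d}\|e_\xi\|^2\le N^{-d}\sum_{p\in G}\|\phi(x_p)\|_{\mathcal H}^2\le B.$$

Since $g_\xi(x_p)=\psi(\xi\cdot p)$, the pairing $\langle e_\xi,g_\xi\rangle$ is a Riemann sum. As $N\to\infty$,
$$\langle e_\xi,g_\xi\rangle\to\int_{[0,1]^d}\psi(\xi\cdot p)\cos(2\pi\xi\cdot p)\,dp=\int_{-1/4}^{1/4}T(s)\cos(2\pi s)\,ds=\frac1{2\pi^2}.$$
Use $\langle e_\xi,g_\xi\rangle\le\|e_\xi\|\,\|g_\xi\|_*$, and let first $N$ and then $R$ tend to infinity. We obtain
$$\sum_{\xi\in\{1,2,\dots\}^d}\|g_\xi\|_*^{-2}\le2\pi^4B.\tag{7}$$

For $d\ge3$, the series $\sum_\xi|\xi|^{-3}$ diverges, so (5) contradicts (7). Hence $\tau=\infty$. For $d=2$, the series $\sum_\xi|\xi|^{-2}$ diverges, so (6) cannot hold. Hence $\tau>1$. Theorem 3.1 gives the two claims about $\rho$.

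**The Laplacian kernel on $[0,1]$.** Let $\omega=\frac1{2\sigma}dx+\frac12(\delta_0+\delta_1)$. Integration by parts shows that $e^{-|x-y|/\sigma}$ reproduces $H^1([0,1])$ with the inner product $\frac\sigma2\int f'g'\,dx+\int fg\,d\omega$. By (2),
$$\|f\|_*^2=\frac\sigma2\int(f')^2\,dx+\min_{c\in\mathbb R}\int(f-c)^2\,d\omega.$$
We have $|(f^+)'|\le|f'|$ almost everywhere and $|f^+-c^+|\le|f-c|$. Hence $\tau=1$, and Proposition 3.6 applies.

**Matérn kernels on $[0,1]^2$.** Here $\mathcal H$ consists of the restrictions of functions in $H^s(\mathbb R^2)$, and its norm is equivalent to the quotient norm. We use the theorem of Bourdaud and Meyer [12]: for $0<s<3/2$, there is a constant $C$ such that $\||g|\|_{H^s(\mathbb R^2)}\le C\|g\|_{H^s(\mathbb R^2)}$ for all real $g\in H^s(\mathbb R^2)$.

It follows that $\|f^+\|_{\mathcal H}\le C'\|f\|_{\mathcal H}$ on $\mathcal H$, which contains the constants. Let $f=h+c$ with $\|h\|_{\mathcal H}\le1$. If $f$ does not change sign, then $f^+$ is $f$ or $0$. Otherwise $|c|\le\|h\|_\infty\le\sqrt B$, and
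$$\|f^+\|_*\le C'\big(1+\sqrt B\,\|1\|_{\mathcal H}\big).$$
Thus $\tau<\infty$, and Theorem 3.1 applies.

**The Gaussian kernel.** Let $f=k(x_1,\cdot)-k(x_2,\cdot)$ for distinct interior points $x_1,x_2$. At their midpoint, $f$ vanishes and has a nonzero gradient, so $f^+$ is not differentiable there. Every function in $\mathcal H+\mathbb R$ is smooth. Hence $\|f^+\|_*=\infty$ and $\rho=\infty$. $\blacksquare$

## D Proof of Theorem 3.8

**Nested matchings.** Fix any points $y_1,\dots,y_m$, and let $Y_K=\sum_{i\le K}\delta_{y_i}$. Let $M$ be a minimum-cost matching of $y_1,\dots,y_K$ to distinct candidates. Let $M'$ be such a matching for $y_1,\dots,y_{K+1}$.

Their symmetric difference contains an alternating path $P$ from $y_{K+1}$ to a candidate unused by $M$. Every other component can be switched in either matching, so it has the same cost in both. Therefore $M\triangle P$ is optimal for $K+1$, and it uses the candidates of $M$ plus one more.

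This defines an order in which $z_K$ minimizes $\|z-Y_K\|$ over all selections $z$ of size $K$. Here we use that optimal transport between counting measures is attained by a matching. Comparing with a selection that attains $\mathrm{OPT}_K$ gives
$$\mathrm{err}_K\le\mathrm{OPT}_K+\frac2K\|Y_K-K\mu\|.\tag{8}$$

**The ideal points.** Hilbert's curve $H$ maps $[0,1]$ onto $[0,1]^d$ and satisfies $\|H(s)-H(t)\|_2\le2\sqrt{d+3}\,|s-t|^{1/d}$ [7, Theorem 2.1 of the arXiv version]. Choose a preimage of each atom of $\mu$. Let $Q:[0,1)\to[0,1]$ be the nondecreasing quantile function of the resulting measure. Then $H\circ Q$ maps Lebesgue measure to $\mu$. Put $y_i=H(Q(v_i))$, where $(v_i)=(0,\frac12,\frac14,\frac34,\dots)$ is the van der Corput sequence.

The first $K$ terms of $(v_i)$ split into blocks whose sizes are distinct powers of two. A block of size $n$ has one point in each interval $[i/n,(i+1)/n)$. Let $\lambda_i$ be the oscillation of $Q$ on that interval, so that $\sum_i\lambda_i\le1$. The corresponding points $y$ can be transported to $n\mu$ at cost at most
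$$2\sqrt{d+3}\sum_i\lambda_i^{1/d}\le2\sqrt{d+3}\,n^{1-1/d}.$$
For $d\ge2$, summing over the blocks gives
$$\|Y_K-K\mu\|\le\frac{2\sqrt{d+3}}{1-2^{-1/2}}K^{1-1/d}\le7\sqrt{d+3}\,K^{1-1/d}.$$
For $d=1$, the sum is at most $4(1+\log_2K)$. Inequality (8) now gives the upper bounds.

**Lower bound.** Divide the cube into $n=q^d$ equal subcubes. At the center of each, place an equilateral triangle of circumradius $h=1/(4q)$. Let $\mu$ be uniform on the $3n$ vertices, and let the catalogue consist of the vertices and the $n$ centers. Catalogue points in different subcubes are at least $2h$ apart.

At $K=n$, each vertex has mass $1/3$ in $K\mu$. A clicked center must move its unit mass a distance of at least $h$. A clicked vertex must move at least $2/3$ of its mass a distance of at least $\sqrt3h$. Clicking all the centers attains $\mathrm{OPT}_n=h$.

If a fraction $\theta$ of the first $n$ clicks are centers, the regret at $n$ is therefore at least $(1-\theta)(2/\sqrt3-1)h$. At $K=3n$, the optimum is zero, and the centers already clicked force an error of at least $\theta h/3$. The first bound exceeds $h/10$ if $\theta\le0.3$, and the second does if $\theta>0.3$. Finally, $h/10=n^{-1/d}/40$. $\blacksquare$

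## E Proof of Proposition 4.1

Let $\mathcal G_0$ be the convex hull of the constants $\pm1$ and the signed coordinate functions. Define
$$\mathcal G_{l+1}=\mathrm{conv}\big(\mathcal G_0\cup\{\pm g^+/4:g\in\mathcal G_l\}\big).$$
These classes increase with $l$. Let $\mathcal F$ be the uniform closure of their union.

All members of $\mathcal F$ are 1-Lipschitz and bounded by one. Thus $\mathcal F$ is compact, convex and symmetric, and $g\in\mathcal F$ implies $g^+/4\in\mathcal F$. Its span is a lattice that contains the constants and separates points, so it is dense in $C([0,1]^d)$. This verifies Assumption 2.1.

**The price.** The convex set $\mathcal F+\mathbb R$ is closed under pointwise convergence. Any function outside it can be separated from it by a finitely supported measure, which must have total mass zero. Hence $\{f:\|f\|_*\le1\}=\mathcal F+\mathbb R$.

Let $f=g+c$ with $g\in\mathcal F$. If $f$ does not change sign, then $\|f^+\|_*\le1$. Otherwise $|c|\le1$, so $f/2\in\mathcal F$ and $f^+/8\in\mathcal F$. Thus $\tau\le8$, and Theorem 3.1 gives $\rho\le256$.

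**The sampling rate.** Fix sample points $w_1,\dots,w_n$, and let
$$R_l=\mathbb E\sup_{g\in\mathcal G_l}\Big|\frac1n\sum_i\sigma_ig(w_i)\Big|,$$
where the $\sigma_i$ are independent uniform signs. The standard bound for a finite class gives $R_0\le\sqrt{2\ln(2d+2)/n}$.

By the contraction inequality [18, Theorem 4.12], composing with a 1-Lipschitz map that fixes zero multiplies this average by at most two. Therefore $R_{l+1}\le R_0+R_l/2$, and so $R_l\le2R_0$ for all $l$. By monotone convergence, the same bound holds for $\mathcal F$. Symmetrization bounds the expected sampling error by $4R_0$. $\blacksquare$
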